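# A SHORT PROOF OF WEAK CONVERGENCE OF THE INERTIAL MODIFIED KRASNOSELSKII-MANN ITERATION WITH SUMMABLE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Padcharoen, Kumam, Chaipunya and Shehu proved weak convergence of an inertial modified Krasnoselskii-Mann iteration for a nonexpansive self-mapping of a real Hilbert space that has a fixed point. They assume that the inertial terms, the errors and the amounts by which the two weights fall short of summing to one are summable, while the products of the weights are not. We give a short, self-contained proof of their theorem under the same hypotheses. The perturbations enter only one recursion. It yields a single estimate that gives boundedness, convergence of the distance to each fixed point, and asymptotic regularity together.

**MSC:** 47H09; 47H10

**Keywords:** Weak convergence; inertial modified Krasnoselskii-Mann iteration; nonexpansive mappings; summable errors

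## 1. Introduction

Throughout, $H$ is a real Hilbert space, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We call $T:H\to H$ nonexpansive when

$$\|Tx-Ty\|\le\|x-y\|\qquad (x,y\in H),$$

and we write $F(T):=\{x\in H: Tx=x\}$. In this introduction, $T$ is nonexpansive and $F(T)\neq\emptyset$.

The iteration of Mann [1] and Krasnoselskii [2] is

$$z_{n+1}=(1-\delta_n)z_n+\delta_nTz_n,\qquad \delta_n\in[0,1]. \tag{1.1}$$

By work of Groetsch [3] and Reich [4], it converges weakly to a fixed point whenever

$$\sum_{n=1}^\infty\delta_n(1-\delta_n)=\infty. \tag{1.2}$$

Combettes [5] showed that summable errors may be added to (1.1). Kanzow and Shehu [6] also let the weights sum to less than one, by summable amounts:

$$x_{n+1}=\beta_nx_n+\delta_nTx_n+r_n. \tag{1.3}$$

In 2020, Padcharoen, Kumam, Chaipunya and Shehu [7] combined (1.3) with an inertial step of the kind studied by Maingé [8]. Their main theorem is Theorem 3.1 below. Summable inertial terms can be treated as errors (compare [9]), so that theorem can be deduced from [6], but this leaves all the work in the cited result. The complete arguments that we know follow one of two routes.

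The *direct route* is taken in [7] and, for (1.1) with errors, in [10, Proposition 5.34]. It carries the errors through three recursions, for the distance to a fixed point, for the square of that distance, and for the displacement $\|x-Tx\|$. A lemma on almost decreasing real sequences then supplies the limits.

The *restart route* goes back to Brézis and Lions [11, Remark 14] and Lemaire [12]; see also [13, 14]. Ouyang [15, Lemma 3.1 and Proposition 4.5] applies it to (1.1) with errors, and that is the work closest to ours. One starts an exact orbit at each iterate, proves that each such orbit converges weakly, shows that the limits form a Cauchy sequence, and transfers the convergence to the inexact orbit. To bring (1.3) into this setting, one first proves that its iterates are bounded.

In this paper we borrow the restarted orbits, but we never prove or use their convergence. Under the hypotheses of Theorem 3.1, one comparison with them gives

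$$\limsup_{n\to\infty}\big(\|x_n-p\|+\|x_n-Tx_n\|\big)\le\liminf_{n\to\infty}\|x_n-p\|<\infty\qquad(p\in F(T)). \tag{1.4}$$

This contains everything that Opial's classical argument [16] requires. The preliminary boundedness proof, the lemma on real sequences, the perturbed quadratic estimate and the transfer of weak limits all become unnecessary.

The ingredients are classical. In particular, passages to the limit like the one behind (1.4) occur for distances in [14, Proposition 6] and for displacements in [17, Section 2.2]. Our contribution is to reach the whole theorem through this one estimate.

## 2. Preliminaries

A weak cluster point of a sequence is the weak limit of a subsequence. The only result quoted in the proof of Theorem 3.1 is that every bounded sequence in $H$ has a weak cluster point, and hence converges weakly if it has just one.

For a nonexpansive $T:H\to H$, put $\rho(x):=\|x-Tx\|$. The triangle inequality shows that $\rho$ is $2$-Lipschitz. The two lemmas below are well known, and we include their proofs.

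**Lemma 2.1** (cf. [3], [10, Theorem 5.15])**.** *Let $T:H\to H$ be nonexpansive, let $p\in F(T)$, and assume (1.2). If $\{z_n\}_{n\ge m}$ satisfies (1.1), then $\|z_n-p\|\le\|z_m-p\|$ for all $n\ge m$, and $\rho(z_n)\to0$.*

*Proof.* Expanding the squares and using nonexpansiveness, we have

$$\begin{aligned}\|z_{n+1}-p\|^2&=(1-\delta_n)\|z_n-p\|^2+\delta_n\|Tz_n-p\|^2-\delta_n(1-\delta_n)\rho(z_n)^2\\&\le\|z_n-p\|^2-\delta_n(1-\delta_n)\rho(z_n)^2.\end{aligned} \tag{2.1}$$

This gives the first claim, and also $\sum_{n\ge m}\delta_n(1-\delta_n)\rho(z_n)^2<\infty$. Since $T$ is nonexpansive and $z_{n+1}$ lies on the segment from $z_n$ to $Tz_n$,

$$\rho(z_{n+1})\le\|z_{n+1}-Tz_n\|+\|z_n-z_{n+1}\|=\rho(z_n). \tag{2.2}$$

So $\rho(z_n)$ has a limit, which is $0$ by (1.2). ∎

**Lemma 2.2** (cf. [16])**.** *Let $u$ be a weak cluster point of a bounded sequence $\{x_n\}$ in $H$. If $v\in H$ satisfies $\limsup_n(\|x_n-v\|-\|x_n-u\|)\le0$, then $v=u$.*

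*Proof.* We have

$$\|x_n-v\|^2-\|x_n-u\|^2=\|u-v\|^2+2\langle x_n-u,u-v\rangle .$$

By the hypothesis and boundedness, the left side has upper limit at most $0$. The right side tends to $\|u-v\|^2$ along a subsequence. ∎

## 3. Main Results

**Theorem 3.1** ([7, Theorem 3.1])**.** *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. Let $\beta_n,\delta_n\in[0,1]$, $r_n\in H$ and $\epsilon_n>0$ satisfy*

(a) $\beta_n+\delta_n\le1$ *and* $\sum_{n=1}^\infty\beta_n\delta_n=\infty$;

(b) $\sum_{n=1}^\infty(1-\beta_n-\delta_n)<\infty$;

(c) $\sum_{n=1}^\infty\|r_n\|<\infty$;

(d) $\sum_{n=1}^\infty\epsilon_n<\infty$.

*Given $\alpha\in[0,1)$ and $x_0=x_1\in H$, define for $n\ge1$*

$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ x_{n+1}=\beta_nw_n+\delta_nTw_n+r_n,\end{cases} \tag{3.1}$$

*where*

$$0\le\alpha_n\le\begin{cases}\min\Big\{\alpha,\dfrac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\}&\text{if }x_n\ne x_{n-1},\\ \alpha&\text{otherwise.}\end{cases} \tag{3.2}$$

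*Then*

(i) *$\{x_n\}$ is bounded;*

(ii) *$\{x_n\}$ converges weakly to a fixed point of $T$.*

*Proof.* (i) Fix $p\in F(T)$ and $m\ge1$, and let $\{z_n\}_{n\ge m}$ follow (1.1) from $z_m:=x_m$. Since $\delta_n(1-\delta_n)\ge\beta_n\delta_n$, condition (a) and Lemma 2.1 give

$$\|z_n-p\|\le\|x_m-p\|\quad(n\ge m),\qquad\rho(z_n)\to0. \tag{3.3}$$

Put $\theta_n:=1-\beta_n-\delta_n$. Subtracting (1.1) from (3.1), we get

$$x_{n+1}-z_{n+1}=\beta_n(w_n-z_n)+\delta_n(Tw_n-Tz_n)+r_n-\theta_nz_n .$$

The first two terms together have norm at most $\|w_n-z_n\|$, and $\|w_n-x_n\|\le\epsilon_n$ by (3.2). Hence

$$\|x_{n+1}-z_{n+1}\|\le\|x_n-z_n\|+\epsilon_n+\|r_n\|+\theta_n\|z_n\|. \tag{3.4}$$

Summing and using (3.3), we obtain for every $n\ge m$

$$\|x_n-z_n\|\le E_m:=\sum_{k\ge m}\big(\epsilon_k+\|r_k\|\big)+\big(\|p\|+\|x_m-p\|\big)\sum_{k\ge m}\theta_k, \tag{3.5}$$

and $E_m$ is finite by (b)–(d). The function $x\mapsto\|x-p\|+\rho(x)$ is $3$-Lipschitz, so (3.3) and (3.5) yield

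$$\limsup_{n\to\infty}\big(\|x_n-p\|+\rho(x_n)\big)\le\|x_m-p\|+3E_m. \tag{3.6}$$

In particular, $\{x_n\}$ is bounded.

(ii) By (i) and (b)–(d), $E_m\to0$. Taking the lower limit in $m$ in (3.6) gives (1.4). Since $\rho\ge0$, this forces $\|x_n-p\|$ and $\|x_n-p\|+\rho(x_n)$ to converge to the same finite limit. Thus $\rho(x_n)\to0$, and $\lim_n\|x_n-p\|$ exists for every $p\in F(T)$.

Let $u$ be a weak cluster point of $\{x_n\}$. Since

$$\|x_n-Tu\|\le\rho(x_n)+\|x_n-u\|,$$

Lemma 2.2 gives $Tu=u$. Any two weak cluster points are therefore fixed points, and we may name them $u,v$ so that $\lim_n\|x_n-v\|\le\lim_n\|x_n-u\|$. Lemma 2.2 then gives $v=u$. So the bounded sequence $\{x_n\}$ has exactly one weak cluster point. This point lies in $F(T)$ and is the weak limit of $\{x_n\}$. ∎

**Remark 3.2.** Both routes described in Section 1 contain the computations (2.1) and (2.2), with or without error terms, and a version of the last paragraph above. Table 1 lists what each proof of Theorem 3.1 needs in order to handle the perturbations.

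Table 1. Treatment of the perturbations

| | Direct route | Restart route | Proof above |
|---|---|---|---|
| Recursive estimates with error terms | three | two (boundedness, comparison) | one, namely (3.4) |
| Errors inside squared norms | yes | no | no |
| Boundedness proved beforehand | yes | yes | no |
| Additional convergence lemma | almost decreasing sequences | transfer of weak limits | none |

**Remark 3.3.** The definition of $w_n$ was used only through $\|w_n-x_n\|\le\epsilon_n$. Under (a)–(d), the theorem therefore holds for any points $w_n$ with this property. The restrictions $\alpha<1$, $\alpha_n\ge0$ and $x_0=x_1$ play no further role.

## 4. Application to the Douglas-Rachford splitting method

Let $A$ and $B$ be maximally monotone operators on $H$, and let $\gamma>0$. The resolvent $J^A_\gamma:=(I+\gamma A)^{-1}$ and the reflection $R^A_\gamma:=2J^A_\gamma-I$ are single-valued nonexpansive mappings defined on all of $H$, and the same holds for $B$ [10, Chapter 23].

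The next statement is [7, Theorem 4.1], whose proof is only outlined there. We read the symbol $x_{n+1}$ in [7, (4.4)] as $y_{n+1}$.

**Theorem 4.1.** *Let $A,B$ be maximally monotone with $0\in\operatorname{ran}(A+B)$, and let $\gamma>0$. Let $\beta_n,\delta_n\in[0,1]$ and $\epsilon_n>0$ satisfy (a), (b) and (d), and let $a_n,b_n\in H$ satisfy $\sum_n\delta_n(\|a_n\|+\|b_n\|)<\infty$. Starting from $y_0=y_1\in H$, define*

$$\begin{cases}w_n=y_n+\alpha_n(y_n-y_{n-1}),\\ c_n=J^B_\gamma y_n+b_n,\\ y_{n+1}=(\beta_n+\delta_n)w_n+2\delta_n\big(J^A_\gamma(2c_n-w_n)+a_n-c_n\big),\end{cases} \tag{4.1}$$

*where $\alpha_n$ obeys (3.2) for the sequence $\{y_n\}$ and some $\alpha\in[0,1)$. Then $\{y_n\}$ converges weakly to a point $y$ for which $J^B_\gamma y$ is a zero of $A+B$.*

*Proof.* The mapping $T:=R^A_\gamma R^B_\gamma$ is nonexpansive. For $y\in H$ and $x:=J^B_\gamma y$, we have $y-x\in\gamma Bx$, and

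$$Ty=y\iff J^A_\gamma(2x-y)=x\iff x-y\in\gamma Ax .$$

So $J^B_\gamma$ maps fixed points of $T$ to zeros of $A+B$. Conversely, if $b\in Bx$ and $-b\in Ax$, then $x+\gamma b\in F(T)$. Hence $F(T)\ne\emptyset$.

The last line of (4.1) can be written as

$$y_{n+1}=\beta_nw_n+\delta_nR^A_\gamma(2c_n-w_n)+2\delta_na_n .$$

Moreover, $Tw_n=R^A_\gamma(2J^B_\gamma w_n-w_n)$ and $\|c_n-J^B_\gamma w_n\|\le\epsilon_n+\|b_n\|$. Therefore $y_{n+1}=\beta_nw_n+\delta_nTw_n+r_n$ with

$$\|r_n\|\le2\delta_n\big(\epsilon_n+\|a_n\|+\|b_n\|\big).$$

Condition (c) follows, and Theorem 3.1 applies. ∎

## 5. Conclusions

We have proved the weak convergence theorem of [7] under its original hypotheses, quoting only the weak sequential compactness of closed balls in a Hilbert space. The inertia, the errors and the shortfall in the weights are all absorbed by (3.4). The resulting estimate (3.6) replaces the separate arguments for boundedness, convergence of distances and asymptotic regularity. The Douglas-Rachford application follows by substitution. The image recovery experiments of [7] are independent of the proof and are not revisited here.
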